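# Option replication with a loan dependent credit spread

Claude

*Autonomous unpublished manuscript*

**Abstract:** Krekel (2002) studied a multi-asset Black–Scholes market in which the interest rate depends on the investor's leverage. We ask which options can be replicated there. For a bounded rate which is continuous at the pure cash position and on a dense set, the market is complete if and only if the rate has no discontinuity at a non-zero cash balance. A single step in the credit spread at a positive loan therefore makes certain barrier options impossible to replicate. Nevertheless, let the spread be any bounded, non-decreasing, left continuous function of total leverage which vanishes without a loan. Then every non-negative claim of polynomial growth which depends on the prices at finitely many dates is replicated exactly at its superhedging price. This gives exact solutions for a class of backward stochastic differential equations whose generator jumps in the control variable.

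## 1 Introduction

Krekel (2002) lets the interest rate depend on the percentage of wealth held in stocks. He finds the optimal portfolios for logarithmic and power utility when this dependence is a step function or a frequency polygon. The market has as many stocks as Brownian motions, so one might expect it to be complete. With one lending rate and one borrowing rate it is, see Bergman (1995), Korn (1995) and El Karoui, Peng and Quenez (1997). A further step creates a circular problem. The hedge computed at the low rate may need so much leverage that the high rate applies, while the hedge computed at the high rate qualifies for the low one. We study when this prevents replication.

The question concerns a backward stochastic differential equation (BSDE) whose generator is discontinuous in the control variable. Lepeltier and San Martín (1997) prove existence for continuous generators of linear growth, and Jia (2008) admits jumps in the value variable. For jumps in the control variable, the general results known to us relax the equation. Heyne, Kupper and Mainberger (2014) construct minimal supersolutions, which may discard money. For convex generators, Drapeau and Mainberger (2016) relate Markovian minimal supersolutions to viscosity supersolutions. Hamadène and Mu (2014) solve a Markovian system in which the value of the generator on the discontinuity set is an additional unknown. Jumps are filled in similarly for conservation laws, see Bulíček et al. (2011). In our market this would mean paying a rate which no lender quotes.

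We show that relaxation cannot be avoided for general claims (Theorem 1), which is a converse of the Lepeltier–San Martín theorem for this market. Our main result (Theorem 2) is that it is unnecessary for monotone spreads and discretely monitored claims of polynomial growth. This holds for any number of stocks and for merely measurable payoffs. The leverage of the hedge solves a two-phase parabolic analogue of the dam problem. The geometry of the wet region in the one-phase stationary problem, see Carrillo and Chipot (1982), is the closest antecedent we know of our Lemmas 3 and 4.

## 2 Model

Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$ with its augmented filtration. The stock prices satisfy
$$dP_i=P_i\Big[b_i\,dt+\sum_j\sigma_{ij}\,dW_j\Big],$$
with constant $b$ and constant invertible $\sigma$. Put $\Sigma=\sigma\sigma'$. An investor with portfolio $u\in\mathbb R^n$ earns or pays the rate $r(u)$ on his cash balance. His financing cost per unit of wealth is
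$$c(u)=r(u)(u'\mathbf 1-1).$$
We use two sets of assumptions.

**(A)** The function $r$ is positive, bounded and Borel. Its points of continuity are dense and include $0$.

**(B)** We have $r(u)=f(u'\mathbf 1)$, where $f$ is bounded, non-decreasing and left continuous, and $f=\bar r>0$ on $(-\infty,1]$.

Assumption (B) implies (A). Krekel's step functions and frequency polygons satisfy (B), and his logistic function satisfies (A).

Let $X$ be the wealth, $\pi$ the portfolio and $\theta=X\pi$ the amounts held in stocks. Then
$$dX=\big(\theta'b-G(X,\theta)\big)dt+\theta'\sigma\,dW,\qquad G(x,\theta)=r(\theta/x)(\theta'\mathbf 1-x).\tag{1}$$
For $x\le0$ we read $r(\theta/x)$ as $r(0)$. Thus $|G(x,\theta)|\le K(|x|+|\theta|)$ for some $K$.

A solution of (1) is *admissible* if $X\ge0$, $\theta$ is progressively measurable and $\mathbb E\sup X^2+\mathbb E\int|\theta|^2dt<\infty$. The integrability excludes strategies which gamble away a surplus with certainty. By the occupation time formula, $\theta=0$ a.e. on $\{X=0\}$.

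A *claim* is a non-negative $\xi\in L^2(\mathcal F_T)$. It is *replicable* if $X(T)=\xi$ for an admissible strategy. Its *superhedging price* $p^*(\xi)$ is the infimum of $X(0)$ over admissible strategies with $X(T)\ge\xi$.

We use existence, uniqueness, a priori estimates and strict comparison for Lipschitz BSDEs as in El Karoui, Peng and Quenez (1997). For linear parabolic equations with constant principal part and bounded lower order coefficients, we use interior $W^{1,2}_p$ estimates and Harnack's inequality (Lieberman 1996, Chapter VII). We also use Itô's formula for $W^{1,2}_p$ functions with $p>n+2$ (Krylov 1980, Section 2.10).

Section 3 treats general claims and Section 4 discretely monitored claims. Section 5 concludes.

## 3 General Claims

We first record the approximation argument of Lepeltier and San Martín (1997) in the form we need.

**Proposition 1: Monotone approximation**

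Let $G_k$ be an increasing sequence of Lipschitz functions with $|G_k|\le K(|x|+|\theta|)$, and $G_k\le G$ for $x>0$. Let $(X_k,\theta_k)$ solve (1) with $G_k$ in place of $G$ and $X_k(T)=\xi$. Then $0\le X_k\uparrow X$, $\theta_k\to\theta$ in $L^2(dt\otimes\mathbb P)$, and $\theta=0$ a.e. on $\{X=0\}$. If moreover $G_k(X_k,\theta_k)\to G(X,\theta)$ in measure, then $(X,\theta)$ replicates $\xi$ and $X(0)=p^*(\xi)$.

**Proof:** Comparison gives $0\le X_k\le X_{k+1}$. Every admissible strategy is a supersolution of the $k$-th equation, so $X_k(0)\le p^*(\xi)$.

The a priori estimate bounds $\mathbb E\sup X_k^2$ and $\|\theta_k\|_{L^2}$ uniformly in $k$. Hence $X_k$ converges in $L^2$ and $G_k(X_k,\theta_k)$ is bounded in $L^2$. Itô's formula for $(X_k-X_j)^2$ gives $\|\theta_k-\theta_j\|^2_{L^2}\le C\|X_k-X_j\|_{L^2}$. The Burkholder–Davis–Gundy inequality then gives $\mathbb E\sup|X_k-X|^2\to0$.

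Thus $X$ satisfies (1) with $G(X,\theta)$ replaced by a weak limit of $G_k(X_k,\theta_k)$. In particular $\theta=0$ a.e. on $\{X=0\}$. Under the last hypothesis the weak limit is $G(X,\theta)$. $\square$

For $u\in\mathbb R^n$ and $\kappa\in\mathbb R$ define
$$N^{u,\kappa}(t)=e^{(\mu(u)-\kappa)t}\prod_i\Big(\frac{P_i(t)}{P_i(0)}\Big)^{u_i},\qquad \mu(u)=\frac12\sum_iu_i\Sigma_{ii}-\frac12u'\Sigma u .$$
This is the wealth generated by the constant portfolio $u$ if its financing cost were $\kappa$. The true wealth is $N^u:=N^{u,c(u)}$.

**Lemma 1: Comparison with constant portfolios**

Let $r$ be continuous at $u$ and let $(X,\theta)$ be admissible. Let $\tau_1\le\tau_2\le T$ be stopping times and let $\eta\ge0$ be $\mathcal F_{\tau_1}$-measurable. If $X(\tau_2)\le\eta N^u(\tau_2)$, then $X(\tau_1)\le\eta N^u(\tau_1)$. The same holds with $\ge$.

**Proof:** Put $R=X/N^u$ and $\psi=(\theta-Xu)/N^u$. Then
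$$dR=\Big[\psi'(b-\Sigma u)-\frac{G(X,\theta)-Xc(u)}{N^u}\Big]dt+\psi'\sigma\,dW .$$
Fix $\varepsilon>0$. Continuity at $u$ and linear growth give $|c(\tilde u)-c(u)|\le\varepsilon+C_\varepsilon|\tilde u-u|$ for all $\tilde u$. So the fraction is bounded in modulus by $\varepsilon R+C_\varepsilon|\psi|$. Therefore
$$dR=aR\,dt+\psi'\sigma(dW+\gamma\,dt)$$
with $|a|\le\varepsilon$ and $\gamma$ bounded.

Let $\mathbb Q$ be the Girsanov measure removing $\gamma$. Since $\sup R\in L^{3/2}(\mathbb P)\subset L^1(\mathbb Q)$, the process $Re^{-\int a}$ is a $\mathbb Q$-martingale. Hence $R(\tau_1)\le e^{\varepsilon T}\eta$, respectively $R(\tau_1)\ge e^{-\varepsilon T}\eta$. Let $\varepsilon\to0$. $\square$

**Proposition 2: A barrier option which cannot be replicated**

Assume (A). Let $u_j^-\to u$ and $u_j^+\to u$ be sequences of continuity points of $r$, and let $\lim c(u_j^-)\le\kappa\le\lim c(u_j^+)$. Put
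$$\tau=T\wedge\inf\{t:|\ln P(t)-\ln P(0)|\ge1\},\qquad \xi=N^{u,\kappa}(\tau)\,e^{r(0)(T-\tau)} .$$
If $\kappa\ne c(u)$, then $\xi$ is not replicable. If $\kappa>c(u)$, then $p^*(\xi)=1$, and this capital suffices to obtain $X(T)>\xi$ almost surely.

**Proof:** Suppose $X(T)=\xi$. Lemma 1 for the portfolio $0$ gives $X(\tau)=N^{u,\kappa}(\tau)$. The log prices are bounded on $[0,\tau]$, so uniformly on this interval
$$\ln\frac{N^{u,\kappa}(s)}{N^{u_j^\pm}(s)}=\big(c(u_j^\pm)-\kappa\big)s+o(1).$$
Put $\tau_1=t\wedge\tau$. The last formula gives constants $\varepsilon_j\to0$ with
$$X(\tau)\le e^{\varepsilon_j}\frac{N^{u,\kappa}(\tau_1)}{N^{u_j^-}(\tau_1)}\,N^{u_j^-}(\tau).$$
Lemma 1 and $j\to\infty$ yield $X(\tau_1)\le N^{u,\kappa}(\tau_1)$. The sequence $u_j^+$ gives the opposite inequality.

So $X=N^{u,\kappa}$ on $[0,\tau]$. The martingale parts show that $\pi=u$ there. Since $\tau>0$, the drifts show that $c(u)=\kappa$.

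The lower bound used only $X(T)\ge\xi$, so $p^*(\xi)\ge1$. Holding $u$ until $\tau$ and cash afterwards turns the capital $1$ into $\xi e^{(\kappa-c(u))\tau}$. $\square$

**Theorem 1: Completeness**

Under (A) the following are equivalent.

1. Every claim is replicable at its superhedging price.
2. Every claim $\xi$ with $\ln\xi$ bounded is replicable.
3. The rate $r$ is continuous at every $u$ with $u'\mathbf 1\ne1$.

**Proof:** Clearly 1 implies 2. Since $r$ is bounded, $c$ is always continuous where $u'\mathbf 1=1$. So 3 says that $c$ is continuous.

*2 implies 3.* Suppose $c$ is not continuous. Then there are a point $u$ and continuity points $u_j\to u$ of $r$ with $c(u_j)\to\kappa\neq c(u)$. Indeed, otherwise density and a diagonal argument would make $c$ continuous. Apply Proposition 2 with $u_j^\pm=u_j$.

*3 implies 1.* The function $G$ is continuous on $\{x>0\}$ and at $(0,0)$. For $k\ge K$ put
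$$G_k(x,\theta)=\inf_{\tilde x,\tilde\theta}\big\{G(\tilde x,\tilde\theta)+k|x-\tilde x|+k|\theta-\tilde\theta|\big\}.$$
These functions satisfy the hypotheses of Proposition 1. They converge to $G$ along every sequence tending to a continuity point of $G$. Almost every value of $(X,\theta)$ is such a point, so Proposition 1 applies. $\square$

Frequency polygons and logistic functions therefore give complete markets. A step function does so only if it has no threshold above $1$.

**Example 1**

Take one stock with $\sigma=20\%$ and a step function satisfying (B). As in Krekel's first example, let the rate be $7\%$ for $1<u\le1.5$ and $9\%$ for $1.5<u\le2$. Then $c(1.5)=3.5\%$ and $c(1.5+)=4.5\%$. For $\kappa=4\%$, the option of Proposition 2 pays
$$\big(P(\tau)/P(0)\big)^{1.5}e^{-0.055\tau}$$
into the savings account at time $\tau$. Its only possible hedge has leverage exactly $1.5$ and would have to be financed at $8\%$.

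## 4 Discretely Monitored Claims

**Theorem 2: Exact replication with a monotone spread**

Assume (B). Let $0=t_0<t_1<\dots<t_d=T$ and
$$\xi=g\big(\ln P(t_1),\dots,\ln P(t_d)\big),$$
where $g$ is Borel and $0\le g(x)\le Ce^{C|x|}$. Then $\xi$ is replicable with initial capital $p^*(\xi)$.

This covers calls, puts, digitals and baskets, as well as discretely monitored Asian, lookback and barrier options.

We approximate the rate from below. The limiting hedge can have a surplus only where its leverage equals a threshold. We show that this set consists essentially of half-lines, along which all stock prices rise proportionally. A surplus on such half-lines would allow a cheaper hedge.

### 4.1 The pricing equation

Fix a smooth probability density $\varrho$ supported in $(0,1)$ and set
$$f_k(l)=\int f\big((l-s/k)\wedge k\big)\varrho(s)\,ds .$$
The $f_k$ are smooth and non-decreasing, equal $\bar r$ on $(-\infty,1]$ and are constant near $+\infty$. By left continuity $f_k\uparrow f$.

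For $x>0$ let $G_k(x,\theta)=f_k(\theta'\mathbf 1/x)(\theta'\mathbf 1-x)$. This function is Lipschitz. Extend it by continuity to $x=0$ and by $G_k(0,\theta)$ to $x<0$. The sequence satisfies the hypotheses of Proposition 1.

Put $m=|\sigma^{-1}\mathbf 1|$ and choose an orthogonal $O$ with $\sigma Oe_1=\mathbf 1/m$. Then $Z=(\sigma O)^{-1}\ln P$ is a Brownian motion with drift. We write its values as $z=(y,\hat z)\in\mathbb R\times\mathbb R^{n-1}$.

A wealth process $V(t,Z(t))$ has $\theta=((\sigma O)^{-1})'\nabla V$, and hence $\theta'\mathbf 1=mV_y$. With $q=-\frac12(\sigma O)^{-1}(\Sigma_{11},\dots,\Sigma_{nn})'$, the $k$-th pricing equation reads, for $V_k>0$,
$$\partial_tV_k+\tfrac12\Delta V_k+q\cdot\nabla V_k+V_k\,\beta_k(\partial_yV_k/V_k)=0.\tag{2}$$
Here $\beta_k(l)=f_k(ml)(ml-1)$. The $\beta_k$ are smooth, Lipschitz and non-decreasing. They increase to $\beta(l)=f(ml)(ml-1)$, which is left continuous.

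**Proposition 3: Absence of a surplus**

Let $I$ be an open interval. Let $V_k>0$ be smooth solutions of (2) on $I\times\mathbb R^n$ which increase to a locally bounded function $V$. Then $V_k\to V$ and $\nabla V_k\to\nabla V$ locally uniformly, and
$$\beta_k(\partial_yV_k/V_k)\to\beta(V_y/V)\quad\text{in }L^1_{loc}.$$

**Proof of Theorem 2, given Proposition 3:** We work backwards through the intervals $(t_{j-1},t_j)$ and treat $Z(t_1),\dots,Z(t_{j-1})$ as parameters. By induction, $X_k(t_j)$ is a non-negative Borel function of these parameters and of $Z(t_j)$. This function increases with $k$ and has an exponential bound independent of $k$.

Consider the pricing equation with the Lipschitz term $G_k$ and this terminal function. Picard iteration in Duhamel's formula converges in the norm
$$\sup e^{-\lambda(t_j-t)-C|z|}\big(|V|+\sqrt{t_j-t}\,|\nabla V|\big)$$
for large $\lambda$. It gives a solution $V_k\in W^{1,2}_{p,loc}$ which depends measurably on the parameters. Moreover $V_k(t,Z(t))\to X_k(t_j)$ in $L^2$ as $t\uparrow t_j$. Itô's formula and uniqueness show that $X_k(t)=V_k(t,Z(t))$.

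Now apply comparison and the a priori estimate to the BSDE started at $(t,z)$. They show that $V_k$ is non-negative, increases with $k$ and has an exponential bound independent of $k$. This continues the induction.

Fix the parameters. By strict comparison, either all $V_k$ vanish identically or $V_k>0$ for large $k$. In the first case $G_k(X_k,\theta_k)=0=G(X,\theta)$. In the second case $V_k$ is smooth by parabolic regularity, and Proposition 3 applies. Since $Z(t)$ has a density given the parameters, $G_k(X_k,\theta_k)\to G(X,\theta)$ in measure. Proposition 1 completes the proof. $\square$

It remains to prove Proposition 3. Equation (2) is linear with uniformly bounded coefficients, because its last term is $f_k(\cdot)(m\partial_yV_k-V_k)$. Hence $(V_k)$ is bounded in $W^{1,2}_{p,loc}$ for every $p<\infty$. This gives the locally uniform convergence of $V_k$ and $\nabla V_k$.

Put $U_k=\ln V_k$, $v_k=\partial_yU_k$, $U=\ln V$ and $v=U_y$. Then $\beta_k(v_k)$ converges weakly in $L^p_{loc}$ to
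$$a:=-\big(U_t+\tfrac12\Delta U+\tfrac12|\nabla U|^2+q\cdot\nabla U\big).\tag{3}$$
Monotonicity and left continuity give
$$\beta(v)\le\liminf\beta_k(v_k)\le\limsup\beta_k(v_k)\le\beta(v+).\tag{4}$$
So the *surplus* $w=a-\beta(v)$ is non-negative. It vanishes a.e. outside the sets $\{v=\alpha\}$, where $\alpha$ runs through the countably many jump points of $\beta$. If $w=0$ a.e., then weak convergence and the first inequality in (4) give convergence in $L^1_{loc}$. We therefore have to show that $w=0$.

Differentiating the equation for $U_k$ in $y$ gives
$$L_kv_k+\beta_k'(v_k)\,\partial_yv_k=0,\qquad L_k=\partial_t+\tfrac12\Delta+B_k\cdot\nabla .\tag{5}$$
The drift $B_k=q+\nabla U_k$ converges locally uniformly. The coefficient $\beta_k'(v_k)$ has no uniform bound, but it is non-negative.

### 4.2 The threshold sets

Write $\zeta=(t,\hat z)$. Given $\zeta_0=(s_0,\hat z_0)$, put
$$Q_\rho=[s_0,s_0+\rho^2]\times\{|\hat z-\hat z_0|\le\rho\}.$$
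Call $\zeta_0$ a *density point* of a Borel set $E$ if $|Q_\rho\setminus E|/|Q_\rho|\to0$ as $\rho\to0$. By Lebesgue's theorem for the parabolic metric, almost every point of $E$ is one. For $n=1$ the variable $\hat z$ is absent.

**Lemma 2: Diffusions with a one-sided drift**

Let $\zeta_0$ be a density point of $E$, and let $K_0,\varepsilon>0$. There is $h\in(0,\frac12)$ such that the following holds for all small $\rho$. Let $\Xi=(Y,\hat Z)$ start at time $t$ in $(y,\hat z)$, where $(t,\hat z)\in Q_{\rho/2}$. Suppose
$$d\Xi=(B+\gamma e_1)\,ds+dW,$$
with adapted coefficients, $|B|\le K_0$, and $\gamma\ge0$ bounded. Then, with probability at least $1-\varepsilon$,

- $Y>y-\rho/2$ and $|\hat Z-\hat z|<\rho/2$ throughout $[t,t+h\rho^2]$, and
- $(s,\hat Z(s))\in E$ during at least half of this time.

Neither $h$ nor the range of $\rho$ depends on $\gamma$.

**Proof:** Subtracting $\int\gamma e_1\,ds$ lowers $Y$ and leaves $\hat Z$ unchanged, so we may take $\gamma=0$. By Girsanov's theorem, the law of $\Xi$ on this interval is then within $O(\rho)$ of Wiener measure in total variation.

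For Brownian motion, choose $h$ so that the first assertion fails with probability at most $\varepsilon/3$. If $s$ is uniformly distributed on the interval, the parabolically rescaled law of $(s,\hat Z(s))$ is a translate of one fixed absolutely continuous law. So the expected fraction of time spent in $Q_\rho\setminus E$ tends to $0$, uniformly in the starting point. Markov's inequality finishes the proof. $\square$

For the next two lemmas fix a jump point $\alpha$ and put $\delta=\beta(\alpha+)-\beta(\alpha-)>0$.

**Lemma 3: Strict inequalities propagate to the left**

Let $y_-<y_+$ and
$$E=\{\zeta:\ v(\zeta,\cdot)\ge\alpha\text{ on }[y_-,y_+],\ v(\zeta,y_+)>\alpha\}.$$
For almost every $\zeta\in E$ we have $v(\zeta,\cdot)>\alpha$ on $(y_-,y_+]$. The same holds with all inequalities between $v$ and $\alpha$ reversed.

**Proof:** We use only (5), the local bounds on $B_k$, the convergence of $v_k$, and the pointwise convergence of the non-decreasing functions $\beta_k$. These properties survive the substitution $v\to-v$, $\beta(l)\to-\beta(-l)$. So it suffices to prove the first statement.

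Let $\zeta_0\in E$ be a density point, and translate so that $\zeta_0=0$. Fix $y_-<y_1<y_0<y_+$. There is $\eta>0$ such that $v\ge\alpha+2\eta$ on $Q_\rho\times\{y_+\}$ for small $\rho$. We show that $v(0,y_0)>\alpha$.

*Decay of the negative part.* This step is a growth lemma in the manner of Krylov and Safonov. Let $\omega(\rho)$ be the maximum of $(\alpha-v)^+$ on $Q_\rho\times[y_1-2\rho,y_+]$.

Start the diffusion with drift $B_k+\beta_k'(v_k)e_1$ at a point of $Q_{\rho/2}\times[y_1-\rho,y_+]$. Stop it when it leaves the larger cylinder, when $(s,\hat Z)$ hits the closure of $E$, or after time $h\rho^2$. Set the drift to zero afterwards. By (5), $v_k$ is a martingale along the stopped process.

Apply Lemma 2 with $\varepsilon=2^{-5}$. On its event the process stops over the closure of $E$ or on the face $y=y_+$. In both cases $v\ge\alpha$ there. Taking expectations and letting $k\to\infty$ gives $\omega(\rho/2)\le2^{-5}\omega(\rho)$ for all small $\rho$. Hence
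$$\omega(\rho)=O(\rho^5).$$

*A barrier.* On $D=Q_\rho\times[y_1,y_+]$ define
$$\varphi=2+A(y-y_0)-2A\Lambda\rho^{-2}(t+|\hat z|^2),\qquad \Lambda=y_+-y_0,\quad A=9n\Lambda\rho^{-2}.$$
For small $\rho$ we have $\varphi\le0$ on the faces $t=\rho^2$, $|\hat z|=\rho$ and $y=y_1$. Also $\varphi_t+\frac12\Delta\varphi=-\frac29A^2$ and $|\nabla\varphi|\ge A\ge4|B_k|$. Therefore
$$L_k\varphi+\tfrac12|\nabla\varphi|^2\ge\big(\tfrac14-\tfrac29\big)A^2>0.\tag{6}$$
Put $\varepsilon=\omega(\rho)+\rho^5$. Since $|\nabla\varphi|^2/A=O(\rho^{-4})$ on $D$, we can fix $\rho$ so small that also
$$6\varepsilon|\nabla\varphi|^2\le\delta A\quad\text{on }D.\tag{7}$$

*Use of the jump.* Choose a smooth non-increasing $H$ with $|H'|\le3/\delta$, which equals $1$ up to $\beta(\alpha-)+\delta/4$ and $0$ from $\beta(\alpha+)-\delta/4$ on. Choose $\nu\in(0,\eta)$ with $(\eta-\nu)/\nu\ge\max_De^\varphi$. Put
$$\Psi_k(l)=3+\int_\alpha^l\frac{ds}{\nu+\varepsilon H(\beta_k(s))},\qquad F=\Psi_k(v_k).$$
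For large $k$ we have $H(\beta_k(s))=1$ for $s\le\alpha-\nu$ and $H(\beta_k(s))=0$ for $s\ge\alpha+\nu$. Also $v_k\ge\alpha-\varepsilon$ on $D$, and $v_k\ge\alpha+\eta$ on the face $y=y_+$. It follows that

- $F\ge1$ on $D$,
- $F\ge e^\varphi$ on the face $y=y_+$,
- $F\le4$ wherever $H'(\beta_k(v_k))\ne0$.

By (5) and the identity $\Psi_k''=\varepsilon|H'(\beta_k)|\,\beta_k'\,(\Psi_k')^2$, the function $J=\ln F$ satisfies
$$L_kJ+\tfrac12|\nabla J|^2=\beta_k'(v_k)\Big(-J_y+\tfrac\varepsilon2\,|H'(\beta_k(v_k))|\,F\,|\nabla J|^2\Big).\tag{8}$$
Suppose $J-\varphi$ has a negative minimum on $D$. It is not attained on any of the four faces above. At the minimum point, therefore, $\nabla J=\nabla\varphi$ and $L_kJ\ge L_k\varphi$. The left side of (8) is positive by (6). The bracket on the right is at most $-A+6\varepsilon|\nabla\varphi|^2/\delta\le0$ by (7). This is a contradiction.

So $F(0,y_0)\ge e^2>4$. Since $\Psi_k(l)\le3+(l-\alpha)^+/\nu$, we get $v_k(0,y_0)\ge\alpha+\nu$. As $\nu$ does not depend on $k$, the assertion follows. $\square$

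**Lemma 4: Threshold sets are half-lines**

For almost every $\zeta$, the set $\{y:v(\zeta,y)=\alpha\}$ differs by a countable set from $\emptyset$, from $\mathbb R$ or from a half-line $[\bar y,\infty)$.

**Proof:**

*Finitely many sign changes.* Let $\beta(\alpha-)<\kappa<\beta(\alpha+)$. For large $k$ choose $l_k$ with $\beta_k(l_k)=\kappa$. Then $l_k\to\alpha$. Apply smooth convex approximations of $(\,\cdot-l_k)^+$ to (5). This gives the inequality of Kruzhkov type
$$L_k(v_k-l_k)^++\partial_y\big(\beta_k(v_k)-\kappa\big)^+\ge0$$
in distributions.

Along a subsequence, $(\beta_k(v_k)-\kappa)^+$ has a weak limit $\chi_\kappa$. The gradients $\nabla v_k$ are bounded in $L^2_{loc}$, so we may pass to the limit:
$$\big(\partial_t+\tfrac12\Delta+(q+\nabla U)\cdot\nabla\big)(v-\alpha)^++\partial_y\chi_\kappa\ge0 .$$
The left side is a non-negative distribution, hence a Radon measure. Its first term does not depend on $\kappa$.

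Take two levels $\kappa_1<\kappa_2$, a common subsequence, and $\chi=\chi_{\kappa_1}-\chi_{\kappa_2}$. Subtraction shows that $\partial_y\chi$ is locally a finite signed measure. By slicing, for almost every $\zeta$ the function $\chi(\zeta,\cdot)$ agrees a.e. with a function of locally bounded variation (Ambrosio, Fusco and Pallara 2000, Section 3.11). So it has essential one-sided limits everywhere.

Now $\chi=\kappa_2-\kappa_1$ a.e. on $\{v>\alpha\}$ and $\chi=0$ a.e. on $\{v<\alpha\}$, and $v$ is continuous. For almost every $\zeta$ we conclude:

$(*)$ Every $y$ has a left and a right neighbourhood on each of which $v(\zeta,\cdot)-\alpha$ does not take both signs.

*The zeros.* Fix $\zeta$ satisfying $(*)$ and both conclusions of Lemma 3 for all rational $y_-<y_+$. Suppose $v(\zeta,\tilde y)\ne\alpha$. It suffices to show that the zeros of $v(\zeta,\cdot)-\alpha$ have no accumulation point in $(-\infty,\tilde y]$.

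Otherwise let $y^*<\tilde y$ be the largest such point. The zeros in $(y^*,\tilde y]$ are isolated, so $(*)$ and Lemma 3 show that a right neighbourhood of $y^*$ contains no zero. Thus zeros accumulate at $y^*$ from the left.

If points with $v\ne\alpha$ also accumulate from the left, then $(*)$ and Lemma 3 exclude zeros from a left neighbourhood, which is a contradiction. So $v=\alpha$ on a left neighbourhood. But then $v-\alpha$ does not take both signs on a full neighbourhood of $y^*$. Lemma 3 gives $v(\zeta,y^*)\ne\alpha$, again a contradiction. $\square$

### 4.3 Proof of Proposition 3

Suppose $w>0$ on a set of positive measure. By Lemma 4 there are a jump point $\alpha$ and an integer $y_0$ such that $w>0$ on a subset of positive measure of $\Gamma\times[y_0,\infty)$, where
$$\Gamma=\{\zeta:v(\zeta,y)=\alpha\text{ for all }y\ge y_0\}.$$

*The surplus is constant on half-lines.* For $\lambda>0$ we have $U(\zeta,y+\lambda)-U(\zeta,y)=\alpha\lambda$ on $\Gamma\times[y_0,\infty)$. The time derivative and the first two space derivatives of a $W^{1,2}_p$ function vanish a.e. on a level set. By (3), $a(\zeta,y+\lambda)=a(\zeta,y)$ a.e. on $\Gamma\times[y_0,\infty)$.

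By Fubini's theorem, $w$ is a.e. a function of $\zeta$ alone on this set. So there are $w_0>0$ and a Borel set $E\subset\Gamma$ of positive measure with
$$w\ge w_0\quad\text{a.e. on }E\times[y_0,\infty).$$
Choose a density point $\zeta_0=(s_0,\hat z_0)$ of $E$ such that $\Gamma$ contains a point $\zeta_-$ with earlier time and a point $\zeta_+$ with later time.

*A gradient bound.* Since $|a|\le C(1+|v|)$, the function $V$ solves a linear equation with bounded coefficients. Harnack's inequality gives
$$C^{-1}V(\zeta_+,y)\le V(\zeta,\tilde y)\le CV(\zeta_-,y)$$
for $\zeta$ near $\zeta_0$ and $|\tilde y-y|\le1$, with $C$ independent of $y$. For $y\ge y_0$ both outer terms are constant multiples of $e^{\alpha y}$. The interior gradient estimate now shows that $\nabla U=\nabla V/V$ is bounded on $Q_\rho\times[y_0,\infty)$ for small $\rho$.

*The contradiction.* Put $R=V_k/V\in(0,1]$. Write $\beta_k(v_k)-\beta_k(v)=\gamma_k(v_k-v)$, where $\gamma_k\ge0$ is bounded for each $k$. Since $\beta\ge\beta_k$, equations (2) and (3) give a.e.
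$$R_t+\tfrac12\Delta R+(q+\nabla U)\cdot\nabla R=\big(a-\beta_k(v_k)\big)R\ \ge\ wR-\gamma_kR_y .$$
By Girsanov's theorem, construct a diffusion with drift $q+\nabla U+\gamma_ke_1$ starting from $(\zeta_0,y_0+1)$. Set its drift to zero once it leaves $Q_\rho\times[y_0,\infty)$. Up to this exit time, $R\exp(-\int w\,ds)$ is a bounded submartingale along the diffusion.

Apply Lemma 2 with $\varepsilon=\frac12$, and with $h$ and $\rho<1$ independent of $k$. With probability at least $\frac12$, the process does not exit before $s_0+h\rho^2$ and spends a time of at least $h\rho^2/2$ in $E\times[y_0,\infty)$. Therefore
$$\frac{V_k}{V}(\zeta_0,y_0+1)\le\frac12+\frac12e^{-w_0h\rho^2/2}<1\qquad\text{for all }k .$$
This contradicts $V_k\to V$. Hence $w=0$ a.e., which proves Proposition 3 and Theorem 2. $\square$

**Example 2**

In the market of Example 1 take $\xi=P(T)^{1.5}$. The approximating equations have explicit power solutions, which give $p^*(\xi)=P(0)^{1.5}e^{0.05T}$. The hedge stays at the threshold $1.5$ throughout. So threshold sets can have positive measure.

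The same claim is also replicable from the capital $p^*(\xi)e^x$ whenever $0<x<0.01\,T$. To see this, let $\Phi$ be the standard normal distribution function and put
$$M(t)=\eta\Big(2\Phi\big(W(t)/\sqrt{2T-t}\big)-1\Big).$$
Then $|M|\le\eta$ and $dM=\varepsilon(t)\sigma\,dW$ with $0<\varepsilon(t)\le C\eta$. Holding $1.5+\varepsilon(t)$ incurs the higher rate. The logarithm of the ratio of this wealth to that of the cheapest hedge is $x-0.01\,t+O(\eta)$. For small $\eta$ it reaches $0$ before $T$, and we then switch to the portfolio $1.5$. Thus replication prices need not be unique, and Theorem 2 provides the smallest one.

## 5 Conclusions

**Other dependencies**

Theorem 1 allows the rate to depend on the whole portfolio. The proof of Theorem 2 uses more: the coefficients are constant, the thresholds are parallel hyperplanes, and the financing cost increases across them. We do not know whether Theorem 2 holds for curved thresholds, such as those of a spread depending on portfolio volatility. Nor have we characterised the replicable claims among the continuously monitored ones.

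**Closing remarks**

Krekel's step functions and frequency polygons lead to very similar portfolio problems, but they differ for hedging. Polygons give a complete market, and a step at a positive loan does not. The option of Example 1 cannot be replicated at any price. Yet if its barrier is checked only at finitely many dates, however close together, Theorem 2 replicates it exactly at the superhedging price.
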